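# A direct proof of the integral linear constraint stability theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*— A short proof is given of the theorem of Khong, Briat and Rantzer on robust stability via integral linear constraints (ILCs). The theorem concerns two bounded causal systems, one of them linear, whose feedback interconnection remains well-posed and positive as the loop gain is scaled down to zero. The original hypotheses and conclusions are kept, and the homotopy argument is removed. A closed-loop trajectory is continued beyond a finite horizon at one small loop gain, and the stability bound follows by subtracting one ILC from the other.

## I. INTRODUCTION

Positive systems map nonnegative inputs to nonnegative outputs. On such signals the $\mathbf{L}_1$ norm is a linear functional, so gains and uncertainty can be described by linear inequalities. Briat [2] introduced integral linear constraints (ILCs) for this purpose, as a counterpart of the integral quadratic constraints (IQCs) of Megretski and Rantzer [3].

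An input-output stability theorem for ILCs, covering nonlinear and time-varying systems, is established by Khong, Briat and Rantzer [1, Thm. 5.1]. Their proof follows the homotopy method of [3]. An estimate for integrable signals is derived uniformly in a gain parameter $\tau\in[0,1]$ and transferred to finite horizons. It is then perturbed in $\tau$, and an induction carries stability from $\tau=0$ to $\tau=1$. Kao and Khong [4] treat positive monotone interconnections with a generalised notion of ILC. The time-invariant case is revisited in [5, Thm. 10], which refers to [1] for stability, and ILCs on convex cones are related to conic inequalities in [6]. For IQCs, Seiler [7] and Carrasco and Seiler [8] show that homotopy can be avoided for rational multipliers of positive-negative type, by passing to finite-horizon constraints.

This paper proves [1, Thm. 5.1] in full, with no uniform estimate along a path, no perturbation in $\tau$ and no induction. At time $T$, the external input is switched off and the loop gain is lowered to a fixed small value. The resulting signal is integrable and nonnegative, so the ILCs of the *unscaled* systems apply to it. Its tail enters the resulting inequality with a favourable sign and can be discarded.

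Several ingredients are borrowed. Truncating the external input of a loop is a step in the proof in [1]. Extending a finite piece of a trajectory so that an infinite-horizon constraint applies goes back at least to Goh [9]; see [8, Sec. 3]. Integrability comes from the elementary small-gain inequality [10]. The contribution is the observation that, owing to positivity, one such extension at small gain already proves stability at full gain. The full text of [4] was not available to the author, so the comparison of proofs is with [1].

Section II fixes notation and Section III recalls the constraints. The theorem is proved in Section IV from the definitions alone. Section V gives two examples, not needed for the proof, which explain why plain truncation is insufficient.

## II. NOTATION AND PRELIMINARIES

### A. Signals and systems

Let $\mathbf{L}_1^n$ be the space of integrable functions $v:[0,\infty)\to\mathbb{R}^n$, with norm $\|v\|_1:=\int_0^\infty\sum_i|v_i(t)|\,dt$. The truncation $P_Tv$ equals $v$ on $[0,T)$ and zero afterwards. The extended space $\mathbf{L}_{1e}^n$ consists of those $v$ with $P_Tv\in\mathbf{L}_1^n$ for every $T$. Inequalities are understood entrywise and almost everywhere. The nonnegative elements of the two spaces form the cones $\mathbf{L}_{1+}^n$ and $\mathbf{L}_{1e+}^n$. Dimensions are omitted when clear.

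An operator $\Delta:\mathbf{L}_{1e}\to\mathbf{L}_{1e}$ is *causal* if $P_T\Delta P_T=P_T\Delta$ for all $T$, and *positive* if it maps $\mathbf{L}_{1e+}$ into $\mathbf{L}_{1e+}$. A causal $\Delta$ is *bounded* if, for some $\gamma\geq 0$,

$$\|P_T\Delta x\|_1\le\gamma\|P_Tx\|_1\qquad\forall\,T>0,\ x\in\mathbf{L}_{1e}. \tag{1}$$

The least such $\gamma$ is written $\|\Delta\|$. If (1) holds for $x\in\mathbf{L}_{1e+}$, then $\Delta$ is *bounded on* $\mathbf{L}_{1e+}$. In [1], the bound is imposed only when $P_Tx\ne0$. This is equivalent, since the case $P_Tx=0$ follows by causality from the bound for arbitrarily small pulses on $[T,T+1)$.

### B. Feedback interconnections

For causal $G_1$ and $G_2$, the symbol $[G_1,G_2]$ stands for the loop

$$u_1=G_2u_2+d_1,\qquad u_2=G_1u_1+d_2. \tag{2}$$

*Definition 2.1:* The loop is *well-posed* if (2) has a unique solution $u=(u_1,u_2)\in\mathbf{L}_{1e}$ for each $d=(d_1,d_2)\in\mathbf{L}_{1e}$, and the map $H:d\mapsto u$ is causal. The signal $Hd$ is called the *response* to $d$. A well-posed loop is

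- *positive* if $H$ is positive;
- *stable on* $\mathbf{L}_{1e+}$ if $H$ is positive and bounded on $\mathbf{L}_{1e+}$;
- *stable* if $H$ is bounded.

If positivity is taken to include monotonicity, hypothesis (i) of Theorem 4.1 only becomes stronger, and the proof applies unchanged.

## III. INTEGRAL LINEAR CONSTRAINTS

The graph and inverse graph of a bounded causal $\Delta$ over nonnegative signals are

$$\mathcal{G}(\Delta):=\left\{\begin{bmatrix}x\\ \Delta x\end{bmatrix}: x,\Delta x\in\mathbf{L}_{1+}\right\},\qquad
\mathcal{G}'(\Delta):=\left\{\begin{bmatrix}\Delta y\\ y\end{bmatrix}: y,\Delta y\in\mathbf{L}_{1+}\right\}.$$

The components of $\mathcal{G}'$ are ordered as in [1, Lem. 4.3] and the proof of [1, Thm. 5.1].

*Definition 3.1 ([1], [2]):* Let $\Pi$ be a constant row vector. The notation $\Delta\in\mathrm{ILC}(\Pi)$ means that

$$\int_0^\infty\Pi v\,dt\ge0\qquad\forall v\in\mathcal{G}(\Delta). \tag{3}$$

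The notation $\Delta\in\mathrm{ILC}^c(\Pi)$ means that, for some $\epsilon>0$,

$$\int_0^\infty\Pi w\,dt\le-\epsilon\|w\|_1\qquad\forall w\in\mathcal{G}'(\Delta). \tag{4}$$

Neither constraint gives information about a pair unless both its input and its output are nonnegative and integrable.

## IV. ROBUSTNESS ANALYSIS

The result below is [1, Thm. 5.1]. No positivity, monotonicity or continuity is assumed of $G_1$.

*Theorem 4.1:* Let $G_1:\mathbf{L}_{1e}^m\to\mathbf{L}_{1e}^p$ and $G_2:\mathbf{L}_{1e}^p\to\mathbf{L}_{1e}^m$ be bounded and causal, with $G_2$ linear. Assume that, for some $\Pi\in\mathbb{R}^{1\times(m+p)}$,

(i) $[\tau G_1,G_2]$ is well-posed and positive for every $\tau\in[0,1]$;

(ii) $\tau G_1\in\mathrm{ILC}(\Pi)$ for every $\tau\in[0,1]$;

(iii) $G_2\in\mathrm{ILC}^c(\Pi)$.

Then $[G_1,G_2]$ is stable on $\mathbf{L}_{1e+}$, and it is stable when $G_1$ is linear as well.

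*Proof:* Write $\Pi=[\,a\ \ b\,]$ with $a\in\mathbb{R}^{1\times m}$, and let $K:=G_2G_1$. At $\tau=0$, the response to $(0,y)$ is $(G_2y,y)$, so (i) shows that $G_2$ is positive. Also at $\tau=0$, (ii) reads $\int_0^\infty ax\,dt\ge0$ for all $x\in\mathbf{L}_{1+}$, so $a\ge0$. From now on, fix one $\tau\in(0,1]$ with $\tau\|K\|<1$.

Let $T>0$, and let $u$ be the response of $[G_1,G_2]$ to some $d\ge0$. Then $u\geq0$ by (i), and

$$r:=u_1-Ku_1=d_1+G_2d_2\ge0,\qquad e:=u_1-\tau Ku_1=(1-\tau)u_1+\tau r\ge0.$$

The response of $[\tau G_1,G_2]$ to $(e,0)$ is $(u_1,\tau G_1u_1)$. Let $(x,\tau G_1x)$ be its response to $(P_Te,0)$, so that

$$x=\tau Kx+P_Te. \tag{5}$$

Causality of this loop gives $P_Tx=P_Tu_1$. Its positivity gives $x\ge0$ and $G_1x\ge0$, whence $Kx\ge0$. By (5), $(1-\tau\|K\|)\|P_Sx\|_1\le\|P_Te\|_1$ for all $S>0$, so $x$, $G_1x$ and $Kx$ are integrable.

Thus $(x,G_1x)\in\mathcal{G}(G_1)$ satisfies (3) and $(Kx,G_1x)\in\mathcal{G}'(G_2)$ satisfies (4). Subtracting cancels the terms in $b$ and yields

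$$\epsilon\|G_1x\|_1\ \le\ \int_0^\infty a(x-Kx)\,dt\ \le\ \int_0^T ar\,dt. \tag{6}$$

The second inequality holds because $x-Kx$ equals $r$ before time $T$, by causality, and equals $(\tau-1)Kx\le0$ afterwards, by (5). Since $P_TG_1u_1=P_TG_1x$, it follows that

$$\|P_TG_1u_1\|_1\le\frac{\max_i a_i}{\epsilon}\big(\|P_Td_1\|_1+\|G_2\|\,\|P_Td_2\|_1\big).$$

As $u_2=G_1u_1+d_2$ and $u_1=G_2u_2+d_1$, this gives $\|P_Tu\|_1\le\gamma\|P_Td\|_1$ with $\gamma$ independent of $d$ and $T$. Hence the loop is stable on $\mathbf{L}_{1e+}$.

If $G_1$ is linear, so is $H$. Splitting an arbitrary $d\in\mathbf{L}_{1e}$ into its positive and negative parts then gives $\|P_THd\|_1\le\gamma(\|P_Td^+\|_1+\|P_Td^-\|_1)=\gamma\|P_Td\|_1$. ∎

*Remark 4.2:* The proof uses (ii) only at the gains $0$ and $1$. It uses (i) only at $0$, at $1$, and at one gain $\tau\in(0,1]$ with $\tau\|G_2G_1\|<1$.

*Remark 4.3:* When $G_1$ is known to be positive, the auxiliary loop is unnecessary. Take $x:=P_Tu_1$. Then $x$, $G_1x$ and $Kx$ lie in $\mathbf{L}_{1+}$, and $x-Kx=-Kx\le0$ after time $T$, so (6) follows at once.

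## V. EXAMPLES

In both examples the signals are scalar, $\Pi=[\,1\ \ {-2}\,]$, and $G_2=D$ is the unit delay with zero initial history. Condition (iii) holds with $\epsilon=1/2$. For any causal $G_1$, the loop $[\tau G_1,D]$ is well-posed, because its equations can be solved successively on the intervals $[k,k+1)$. It is positive at $\tau=0$. The indicator function of an interval $J$ is written $\chi_J$.

### A. The hypotheses do not make $G_1$ positive

Let $\sigma(x):=\|P_1x\|_1$ if $x$ vanishes on $[1,2)$, and $\sigma(x):=0$ otherwise. The operator

$$G_1x:=\tfrac12x-\sigma(x)\chi_{[2,3)}$$

is causal with $\|G_1\|\le3/2$. Condition (ii) holds because $G_1x\le x/2$.

For $\tau>0$ and $d\ge0$, the response of the linear loop $[\frac{\tau}{2}I,D]$ is nonnegative and satisfies $u_1\ge\frac{\tau}{2}Du_1$. If $u_1$ vanishes on $[1,2)$, it therefore vanishes on $[0,1)$. Hence $\sigma(u_1)=0$ in every case, and $u$ is also the response of $[\tau G_1,D]$. This verifies (i).

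Now take $d=(\chi_{[0,1)},0)$. Then $P_1u_1=\chi_{[0,1)}$, and $G_1P_1u_1=-1$ on $[2,3)$. The truncated signal thus yields no element of $\mathcal{G}(G_1)$, so the argument of Remark 4.3 does not cover the whole theorem.

### B. Positivity at the two endpoints is not enough

Define

$$(G_1x)(t):=\begin{cases}x(t)&\text{if }P_t(x-Dx)\ge0,\\ -e^{-t}\|P_tx\|_1&\text{otherwise.}\end{cases}$$

This operator is causal with $\|G_1\|\le2$. Every $x\in\mathbf{L}_{1+}$ satisfies $\int_0^\infty(x-Dx)\,dt=0$, so $x\ge Dx$ forces $x=Dx$ and hence $x=0$. For nonzero $x\in\mathbf{L}_{1+}$, the output $G_1x$ is therefore eventually negative. Consequently $\mathcal{G}(\tau G_1)=\{0\}$ for $\tau>0$. Since the first entry of $\Pi$ is positive, (ii) holds at $\tau=0$ too.

For $d\ge0$, the response of $[I,D]$ is nonnegative and satisfies $u_1\ge Du_1$, so it is also the response of $[G_1,D]$. Thus (i) holds at $\tau=0$ and $\tau=1$. Nevertheless, the integrable input $(\chi_{[0,1)},0)$ produces $u_1\equiv1$, and the loop is not stable on $\mathbf{L}_{1e+}$.

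Any proof of Theorem 4.1 must therefore use closed-loop positivity at some intermediate gain. The proof in Section IV needs only one.

## VI. CONCLUSIONS

The ILC stability theorem of [1] has been proved under its original hypotheses by applying the two constraints once, to a trajectory continued at small loop gain. The argument gives an explicit gain bound and requires well-posedness and positivity of the loop at no more than three gains. The intermediate gain can be omitted when $G_1$ is positive, but not in general.
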